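\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\n{{\bf n}}
\def\id{{\rm id}}
\def\X{\mathcal{X}}
\def\D{\mathcal{D}}
\def\V{\mathcal{V}}
\def\g{\mathfrak{g}}
\def\Ob{\overline{\Omega}}
\def\Ot{\widetilde{\Omega}}

\begin{document}

\title[Lagrangian controllability in a closed vessel]{Approximate Lagrangian controllability of\\ a perfect fluid in a closed vessel:\\ preventing blow-up by small-amplitude vibrations}
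\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the Euler equation in a smooth bounded three-dimensional vessel which no fluid enters or leaves. The control is the position of an arbitrarily small open piece of the wall. For every smooth initial velocity and every time $T$, a vibration of this piece, depending on the data, keeps the solution smooth up to time $T$. It also brings the flow map arbitrarily close, in $C^k$ up to the wall, to the end point of any prescribed smooth incompressible motion. In particular blow-up can be prevented forever. The displacement of the wall can be taken arbitrarily small in $C^{1/2}$ in time with values in $C^k$. The exponent $1/2$ is optimal, so the speed of the wall is in general not small. The proof rests on a density result for the Stokes drifts of potential flows.
\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%
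\section{Introduction and main results}\label{sec:intro}

\noindent Let $\Omega\subset\R^3$ be a bounded connected open set with smooth boundary and exterior normal $\n$, and let $\Gamma$ be a nonempty relatively open subset of $\partial\Omega$. Think of $\Omega$ as a closed vessel filled with a perfect fluid, and of $\Gamma$ as an impermeable membrane which can be moved at will, the rest of the wall being rigid. If $\Omega(t)$ is the region occupied by the fluid and $V$ is the normal velocity of its boundary, the Euler equation reads
\begin{equation}\label{eq:euler}
\begin{cases}
\partial_t u+(u\cdot\nabla)u+\nabla p=0,\quad \dv u=0 & \text{in }\Omega(t),\\
u\cdot\n=V & \text{on }\partial\Omega(t),\\
u(0,\cdot)=u_0 & \text{in }\Omega(0)=\Omega.
\end{cases}
\end{equation}
Smooth solutions are unique, by the usual energy estimate. We denote by $\eta_t:\Ob\to\overline{\Omega(t)}$ the flow of $u$. Given $u_0$ and $T>0$, can the membrane be moved so that $u$ remains smooth up to time $T$, and so that every particle ends up near a prescribed position?

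This question comes from the Lagrangian control problem studied by O.~Glass \& T.~Horsin \cite{GH2,GH3} and by T.~Horsin \& O.~Kavian \cite{HK}. There the domain is fixed, the fluid crosses $\Gamma$, and one approximately prescribes the shape of a single patch of fluid. The tool is a potential flow, run so fast that the vorticity has no time to act. In dimension three the control time then has to be \emph{small}, because the vorticity carried by the patch stays in the domain and might blow up (see \cite[Remark~4]{GH3}). The concern is a real one, since singularities of the Euler equation have been constructed in several settings \cite{El,CH,ABC}. We show here that potential flows can cancel the motion induced by the vorticity for as long as one wishes.
\medskip

We need a few notations. Near $\partial\Omega$ we write points as $x+r\n(x)$ with $x\in\partial\Omega$. Let $S:=d\n$ be the shape operator and $\rho:=\int_0^r\det(I+r'S(x))\,dr'$. In the coordinates $(x,\rho)$ of this collar the volume element is $d\sigma\,d\rho$, and $\Omega$ is $\{\rho<0\}$. For a smooth function $h$ on $\partial\Omega$ whose graph lies in the collar, $\Omega_h$ is the domain bounded by $\{\rho=h(x)\}$. Its volume is $\meas(\Omega)+\int h\,d\sigma$. A \emph{vibration} on $[t_0,t_1]$ is a function $h\in C^\infty_c((t_0,t_1)\times\Gamma)$ such that each $h(t)$ is of this kind and has mean zero. It defines the domains $\Omega(t):=\Omega_{h(t)}$, and we measure it by
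$$\|h\|_{\theta,k}:=\sup_t\|h(t)\|_{C^k(\partial\Omega)}+\sup_{t\neq t'}\frac{\|h(t)-h(t')\|_{C^k(\partial\Omega)}}{|t-t'|^\theta}.$$

We denote by $\X$ the space of smooth divergence free vector fields on $\Ob$ tangent to $\partial\Omega$, with the $C^\infty$ topology, and by $P$ the Leray projection onto $\X$ along gradients. The flow of a field $X$ is $e^{tX}$, and $[X,Y]:=(X\cdot\nabla)Y-(Y\cdot\nabla)X$. The group of smooth volume preserving diffeomorphisms of $\Ob$ is $\D$. A \emph{motion} is a smooth family $g_t\in\D$ starting from the identity, that is, the flow of a smooth family of fields in $\X$. A diffeomorphism $g$ acts on vectors and on covectors by
$$g_*v:=(Dg\,v)\circ g^{-1},\qquad g_\sharp m:=(Dg^{-T}m)\circ g^{-1}.$$
In the main result nothing is assumed about the size of $u_0$, $T$ or $\Gamma$, or about the topology of $\Omega$. In particular $\Gamma$ need not meet every component of $\partial\Omega$.

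\begin{theorem}\label{th:main}
Let $u_0\in\X$, $T>0$, $k\in\mathbb N$ and $\eps>0$. Let $(g_t)_{0\le t\le T}$ be a motion and let $K\subset\Omega$ be compact. There exist a finite union $E\subset(0,T)$ of closed intervals and a vibration $h$, vanishing for $t\notin E$, with
$$\meas(E)<\eps,\qquad \|h\|_{1/2,k}<\eps,$$
such that \eqref{eq:euler} has a smooth solution on the whole interval $[0,T]$. This solution satisfies
\begin{equation}\label{eq:main1}
\|\eta_t-g_t\|_{C^k(\Ob)}+\|u(t)-P(g_{t\sharp}u_0)\|_{C^k(\Ob)}<\eps\qquad\text{for }t\in[0,T]\setminus E,
\end{equation}
in particular for $t=T$, and
\begin{equation}\label{eq:main2}
\|\eta_t-g_t\|_{C^k(K)}<\eps\qquad\text{for all }t\in[0,T].
\end{equation}
When $\Gamma=\partial\Omega$ one may take $K=\Ob$.
\end{theorem}

The exponent $1/2$ cannot be increased (Proposition \ref{prop:sharp}), and for general $\Gamma$ one cannot take $K=\Ob$ (Remark \ref{rem:flat}). The choice $g_t\equiv\id$ gives global smooth solutions for all smooth data.

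\begin{corollary}\label{cor:global}
Let $u_0\in\X$, $k\in\mathbb N$ and $\eps>0$. There is a function $h$ on $[0,\infty)\times\partial\Omega$, which is a vibration on each interval $[j,j+1]$, $j\ge0$ an integer, and satisfies $\|h\|_{1/2,k}<\eps$, such that \eqref{eq:euler} has a smooth solution for all $t\ge0$. Outside a set of times of measure less than $\eps$ one has $h(t)=0$ and
$$\|\eta_t-\id\|_{C^k(\Ob)}+\|u(t)-u_0\|_{C^k(\Ob)}<\eps.$$
\end{corollary}

The theorem also shows that Kelvin's circulation theorem is the only constraint linking the final velocity to the final positions.

\begin{corollary}\label{cor:kelvin}
Let $u_0\in\X$ and $T>0$. The set of final states $(\eta_T,u(T))$ of smooth solutions driven by vibrations has the same $C^\infty$ closure as the set of pairs $(g_T,P(g_{T\sharp}u_0))$, where $g$ ranges over all motions.
\end{corollary}

Returning to the setting of \cite{GH3,HK}, we remove the restriction on $T$ for smooth data whose flux is compactly supported in $\Gamma$. We also control each particle of an arbitrary compact set along its whole trajectory.

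\begin{corollary}\label{cor:fixed}
Let $u_0\in C^\infty(\Ob;\R^3)$ be divergence free, with $u_0\cdot\n\in C^\infty_c(\Gamma)$, and let $T,k,\eps,g,K$ be as in Theorem \ref{th:main}, with $K\subset\Omega$. There is a smooth solution of the Euler equation on $[0,T]\times\Ob$, with $u(0)=u_0$ and $u\cdot\n=0$ on $\partial\Omega\setminus\Gamma$, such that the particles issued from $K$ stay in $\Omega$ and \eqref{eq:main2} holds.
\end{corollary}

The approach of \cite{HK} is based on a linear density theorem for normal derivatives of harmonic functions on an interior surface. Ours is based on a bilinear one. Set
$$\mathcal H:=\{\psi\in C^\infty(\Ob)\;;\;\Delta\psi=0,\ \partial_\n\psi\in C^\infty_c(\Gamma)\}.$$
Two potential flows $\nabla\psi_1$, $\nabla\psi_2$ oscillating out of phase produce a mean transport proportional to $P[\nabla\psi_1,\nabla\psi_2]$, their \emph{Stokes drift}. Let $\V\subset\X$ be the closed linear span of these fields for $\psi_1,\psi_2\in\mathcal H$.

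\begin{theorem}\label{th:dense}
The space $\V$ contains every $X\in\X$ which vanishes to infinite order on $\partial\Omega\setminus\Gamma$. In particular $\V=\X$ when $\Gamma=\partial\Omega$.
\end{theorem}

Let us compare these results with earlier work. The exact controllability of the velocity, due to J.-M.~Coron \cite{Co} and O.~Glass \cite{Gl}, is obtained by flushing the vorticity out through $\Gamma$, which is impossible in a closed vessel. The control of patches has been extended to viscous fluids by J.~Liao, F.~Sueur \& P.~Zhang \cite{LSZ}, and to perforated domains by M.~Higaki, J.~Liao \& F.~Sueur \cite{HLS}. V.~Nersesyan \cite{Ne} approximately controls the velocity and the whole flow map of the Navier--Stokes equation on the torus, by a force which acts everywhere and creates vorticity. For control systems on groups of volume preserving diffeomorphisms see A.~Agrachev \& B.~Kazandjian \cite{AK}.

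Several ideas below are borrowed. That the Stokes drift transports vorticity is the basis of the theory of A.~Craik \& S.~Leibovich \cite{CL}; see \cite{YK} for a geometric account. Viewing the net effect of a cyclic deformation as a holonomy goes back to A.~Shapere \& F.~Wilczek \cite{SW}. Theorem \ref{th:dense} is a linearized Calder\'on problem with partial data. Its proof follows the scheme which D.~Dos Santos Ferreira, C.~Kenig, J.~Sj\"ostrand \& G.~Uhlmann \cite{DKSU} introduced for products of harmonic functions: a Runge argument, an inversion, and corrected exponentials.
\medskip

Theorem \ref{th:dense} is proved in Section \ref{sec:dense}. In Section \ref{sec:track} we show that potential flows can follow any field of the Lie algebra generated by $\V$, and in Section \ref{sec:wall} we reach the particles lying on the rigid wall. The vorticity enters in Section \ref{sec:euler}, where Theorem \ref{th:main} and its corollaries are proved. Section \ref{sec:size} discusses the size of the control.

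%%%%%%%%%%%%%%%%%%%%%%%
\section{A density result for Stokes drifts}\label{sec:dense}

Throughout this section $\ell$ is a continuous linear form on $\X$ vanishing on $\V$. We associate with it the vector valued distribution $F$ on $\R^3$ given by
$$\langle F,Y\rangle:=\ell\big(P(Y_{|\Omega})\big).$$
It is supported in $\Ob$, and $\dv F=0$. For $X\in\X$ we have $\ell(X)=\langle F,X\rangle$, whatever smooth extension of $X$ is used. We shall use repeatedly that $F$ annihilates every field vanishing to a sufficiently high order on $\supp F$ (see \cite[Theorem 2.3.3]{Ho}). Set $A:=\curl\curl F=-\Delta F$ and, for $\psi_1,\psi_2\in C^\infty(\Ob)$,
\begin{equation}\label{eq:Q}
Q(\psi_1,\psi_2):=\langle A,\psi_1\nabla\psi_2-\psi_2\nabla\psi_1\rangle=2\langle F,\curl(\nabla\psi_1\times\nabla\psi_2)\rangle .
\end{equation}
This bilinear form is continuous and antisymmetric. It vanishes when one argument is constant, or is zero near $\supp F$. For harmonic functions $\curl(\nabla\psi_1\times\nabla\psi_2)=-[\nabla\psi_1,\nabla\psi_2]$, so that $Q=0$ on $\mathcal H\times\mathcal H$.

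By the Hahn--Banach theorem, Theorem \ref{th:dense} follows from the next statement.

\begin{proposition}\label{prop:supp}
The distribution $F$ is supported in $\partial\Omega\setminus\Gamma$.
\end{proposition}

\begin{proof}
Fix a small function $b\in C^\infty_c(\Gamma)$ with $b\ge0$ and $b\not\equiv0$, and set $\Ot:=\Omega_b$. This domain contains $\Omega$, the part $\{b>0\}$ of $\Gamma$, and a ball $O$ disjoint from $\Ob$. Let $O'$ be the connected component of $\Ot\setminus\supp F$ containing $O$. Since $b$ is arbitrary, it suffices to prove that $O'=\Ot$.
\medskip

\noindent{\bf Step 1.} For $\varphi$ smooth on the closure of $\Ot$, let $N\varphi$ be the function with mean zero and zero normal derivative on $\partial\Ot$ whose Laplacian is $\varphi$ minus its mean. We claim that
\begin{equation}\label{eq:runge}
Q(N\varphi_1,N\varphi_2)=0\qquad\text{for all }\varphi_1,\varphi_2\in C^\infty_c(O')\text{ with mean zero}.
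\end{equation}
This holds when both are supported in $O$, for then $N\varphi_j$ restricts to an element of $\mathcal H$. Fix $\varphi_2$ such that the identity holds for all mean zero $\varphi_1\in C_c^\infty(O)$, and consider the distribution $\varphi\mapsto Q(N\varphi,N\varphi_2)$ on $O'$. It is harmonic, because for $\varphi\in C_c^\infty(O')$ the function $N\Delta\varphi-\varphi$ is constant and $\varphi$ vanishes near $\supp F$. Its gradient vanishes in $O$, so it is constant in $O'$. Thus $\varphi_1$ may be supported anywhere in $O'$. Repeating the argument with the two variables exchanged gives \eqref{eq:runge}.
\medskip

\noindent{\bf Step 2.} Assume that $O'\ne\Ot$. Then $\partial O'$ has a point in $\Ot$, which belongs to $\supp F$. For $x_0\in O'$ close to it, $\dist(x_0,\partial\Ot)>2\dist(x_0,\supp F)$. After a similarity we may therefore assume that
$$\{|x|<1\}\subset O',\qquad e_1\in\supp F,\qquad |x|>2\ \text{ on }\partial\Ot.$$
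Let $\iota(x):=x/|x|^2$, and let $\chi$ be smooth, zero near $0$ and equal to $1$ for $|x|\ge1/2$. Let $\zeta$ range over a bounded subset of $\mathbb C^3$ on which $\zeta\cdot\zeta=0$ and $|{\rm Re}\,\zeta-e_1|\le0.01$. For $\lambda\ge1$ set
$$w_\zeta(x):=\chi(x)\,|x|^{-1}\exp\big(\lambda\,\zeta\cdot(\iota(x)-e_1)\big).$$
For $|x|>1/2$ this is the Kelvin transform of a harmonic function, hence is harmonic. Fix $\varphi_0\in C^\infty_c(\{|x|<1/2\})$ with integral $1$. Let $q_\zeta$ be the mean zero function on $\Ot$ such that $\partial_\n q_\zeta=\partial_\n w_\zeta$ on $\partial\Ot$ and $\Delta q_\zeta$ is a multiple of $\varphi_0$. Up to a constant, $w_\zeta-q_\zeta$ is of the form $N\varphi$ with $\varphi$ as in \eqref{eq:runge}, now complex valued.

There is an integer $m$ such that $|Q(\psi_1,\psi_2)|\le C\|\psi_1\|_{C^m(W)}\|\psi_2\|_{C^m(W)}$, where $W:=\Ob\cap\{|x|\ge0.99\}$. The real part of $\zeta\cdot(\iota(x)-e_1)$ is at most $1.01/|x|-0.99$. This is less than $0.04$ on $W$ and less than $-0.48$ on $\partial\Ot$. Using elliptic estimates for $q_\zeta$, we get
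$$\|w_\zeta\|_{C^m(W)}\le Ce^{0.05\lambda},\qquad\|q_\zeta\|_{C^m(W)}\le Ce^{-0.45\lambda}.$$
Since $Q(w_\zeta-q_\zeta,w_{\zeta'}-q_{\zeta'})=0$ for any two such vectors, it follows that
\begin{equation}\label{eq:decay}
|Q(w_\zeta,w_{\zeta'})|\le Ce^{-0.4\lambda}.
\end{equation}

\noindent{\bf Step 3.} Fix $e\in\R^3$ not parallel to $e_1$. For $z\in\mathbb C^3$ near $2e_1$ let $c(z)\neq0$ be a holomorphic solution of $4c^2\,(z\times e)\cdot(z\times e)=-z\cdot z$, and set
$$\zeta^\pm:=z/2\pm c(z)\,z\times e.$$
Then $\zeta^\pm\cdot\zeta^\pm=0$, and ${\rm Re}\,\zeta^\pm=e_1$ when $z=2e_1$. Define a compactly supported scalar distribution $f$, in the variable $y=\iota(x)$, by
$$\langle f,\varphi\rangle:=\langle\curl A,(\varphi\circ\iota)\,D\iota^Te\rangle .$$
As $|x|^2D\iota$ is a reflection, every field $Z$ satisfies
$$\curl(D\iota^T\,Z\circ\iota)=(\det D\iota)\,D\iota^{-1}(\curl Z)\circ\iota=-|x|^{-2}D\iota^T(\curl Z)\circ\iota .$$
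We apply this to $Z(y)=\exp(\lambda z\cdot(y-e_1))\,e$. For $|x|>1/2$ we obtain
$$w_{\zeta^-}\nabla w_{\zeta^+}-w_{\zeta^+}\nabla w_{\zeta^-}=2c\,|x|^{-2}D\iota^T(\curl Z)\circ\iota=-2c\,\curl(D\iota^T\,Z\circ\iota).$$
Hence \eqref{eq:decay} gives $|\langle f,e^{\lambda z\cdot(y-e_1)}\rangle|\le Ce^{-0.4\lambda}$, uniformly for $z$ near $2e_1$. By Cauchy's estimates in $z_2$ and $z_3$, for each polynomial $\pi$,
$$|\langle f,\pi(y_2,y_3)\,e^{2\lambda(y_1-1)}\rangle|\le C_\pi e^{-0.4\lambda}.$$

Now a compactly supported distribution on $\R$ whose Laplace transform $L(\lambda)$ is $O(e^{-a\lambda})$ as $\lambda\to+\infty$ is supported in $(-\infty,-a]$. Indeed $e^{a\lambda}L(\lambda)$ is entire of exponential type, and is polynomially bounded on the imaginary axis and on the positive real axis. By the Phragm\'en--Lindel\"of principle in two quadrants it is polynomially bounded for ${\rm Re}\,\lambda\ge0$, and the Paley--Wiener--Schwartz theorem applies.

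Therefore $\langle f,\varphi(y_1)\pi(y_2,y_3)\rangle=0$ for all $\pi$ and all $\varphi\in C_c^\infty((0.8,\infty))$. By density of polynomials, $f=0$ in $\{y_1>0.8\}$. Letting $e$ vary we find that $\curl A=0$ near $e_1$. Since $\dv A=0$, this gives $\Delta^2F=0$ near $e_1$. So $F$ is analytic in a ball centered at $e_1$. As it vanishes for $|x|<1$, it vanishes in this ball, which contradicts $e_1\in\supp F$.
\end{proof}

The same proof provides elements of $\V$ which do not vanish on the wall. For $f\in C^\infty(\partial\Omega)$, solving the Cauchy problem in formal power series and using Borel's lemma, we find $\psi_f\in C^\infty(\Ob)$ such that
$$\psi_f=f,\quad \partial_\n\psi_f=0\quad\text{on }\partial\Omega,\qquad \Delta\psi_f\text{ vanishes to infinite order on }\partial\Omega.$$
The Taylor coefficients of $\psi_f$ along $\partial\Omega$ are differential operators applied to $f$. The field
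$$Z^{f_1,f_2}:=\curl(\nabla\psi_{f_2}\times\nabla\psi_{f_1})$$
agrees with $[\nabla\psi_{f_1},\nabla\psi_{f_2}]$ to infinite order on $\partial\Omega$. In particular it belongs to $\X$.

\begin{lemma}\label{lem:formal}
For all $f_1,f_2\in C^\infty(\partial\Omega)$ one has $Z^{f_1,f_2}\in\V$.
\end{lemma}

\begin{proof}
We must show that $Q(\psi_{f_1},\psi_{f_2})=0$ for every $\ell$. We know that \eqref{eq:runge} holds with $O'=\Ot$. By continuity it extends to mean zero functions $\varphi_j$ vanishing to infinite order on $\partial\Ot$. Hence $Q$ vanishes on pairs of formal solutions constructed as above in the domain $\Ot$. The domains $\Omega$ and $\Ot$ coincide near $\supp F\subset\partial\Omega\setminus\Gamma$. Choosing Dirichlet data on $\partial\Ot$ equal to $f_j$ near $\supp F$, we get formal solutions which agree with $\psi_{f_j}$ to infinite order on $\supp F$. The result follows.
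\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Tracking by potential flows}\label{sec:track}

To a smooth family of domains $\Omega(t)$ of constant volume, starting from $\Omega$, we associate its \emph{potential flow} $\Phi_t:\Ob\to\overline{\Omega(t)}$. This is the flow of $\nabla\psi$, where $\Delta\psi=0$ in $\Omega(t)$ and $\partial_\n\psi=V$. It preserves volume, and a change of time in the family produces the same change of time in $\Phi$. For a vibration $h$ we write $\Phi^h$. At the final time $\Phi^h$ belongs to $\D$.

Let $(\gamma_t)$ be a path in $\D$, defined on a compact interval, continuous for the $C^\infty$ topology and starting from the identity. We call it \emph{trackable} if for all $k$ and $\eps>0$ there is a vibration $h$ on the same interval with
$$\|h\|_{1/2,k}<\eps,\qquad\sup_t\|\Phi^h_t-\gamma_t\|_{C^k(\Ob)}<\eps.$$
Trackability is preserved by limits which are uniform in $t$ in each $C^k$ norm. It is preserved by smooth increasing changes of time and by concatenation, where $\gamma$ on $[0,1]$ is continued by $\gamma'_t\circ\gamma_1$. It is also preserved by the reversal $\gamma_{1-t}\circ\gamma_1^{-1}$. For the last three operations one performs the same operation on the vibrations. We set
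$$\g:=\{X\in\X\;;\;(e^{tX})_{0\le t\le\tau}\text{ is trackable for every }\tau>0\}.$$

We shall use the classical product formula. If $c_\delta\in\D$ and $c_\delta=\id+\delta X+o(\delta)$ in every $C^k$, with $X\in\X$, then for all $k$ and $\tau$
\begin{equation}\label{eq:product}
\sup_{0\le j\le\tau/\delta}\|c_\delta^{\,j}-e^{j\delta X}\|_{C^k(\Ob)}\longrightarrow0\qquad\text{as }\delta\to0^+.
\end{equation}
This is the convergence of a consistent one-step scheme for the differential equation satisfied by the $k$-jet of the flow.

\begin{proposition}\label{prop:lie}
The set $\g$ is a closed Lie subalgebra of $\X$ containing $\V$.
\end{proposition}

\begin{proof}
{\bf Step 1.} By the properties just listed, $\g$ is closed and stable under multiplication by real numbers. For $X,Y\in\g$ apply \eqref{eq:product} to
$$c_\delta=e^{\delta Y}e^{\delta X}\qquad\text{and}\qquad c_\delta=e^{-\sqrt\delta Y}e^{-\sqrt\delta X}e^{\sqrt\delta Y}e^{\sqrt\delta X}.$$
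The flows of $X+Y$ and $[X,Y]$ are thus uniform limits of concatenations of trackable paths. Hence $\g$ is a Lie algebra.
\medskip

\noindent{\bf Step 2.} Let $\psi_1,\psi_2\in\mathcal H$ and $h_j:=\partial_\n\psi_j$. It remains to show that $P[\nabla\psi_1,\nabla\psi_2]\in\g$. For $a$ in a small disc of $\R^2$ write $\Omega^a:=\Omega_{a_1h_1+a_2h_2}$. Let $\psi_j(a,\cdot)$ be the mean zero harmonic function in $\Omega^a$ whose normal derivative is the normal velocity of $\partial\Omega^a$ when $a_j$ increases at unit speed. It is smooth in $(a,x)$, and $\nabla\psi_j(0,\cdot)=\nabla\psi_j$. On the manifold $\{(a,x)\,;\,x\in\overline{\Omega^a}\}$ the fields $L_j:=\partial_{a_j}+\nabla_x\psi_j$ are tangent to the boundary. So is their bracket
$$R:=[L_1,L_2]=[\nabla_x\psi_1,\nabla_x\psi_2]+\nabla_x(\partial_{a_1}\psi_2-\partial_{a_2}\psi_1).$$
It has no component along $a$ and is divergence free in $x$. Therefore $R=P[\nabla\psi_1,\nabla\psi_2]$ at $a=0$.
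\medskip

\noindent{\bf Step 3.} Fix $\chi\in C^\infty_c((0,\tau))$, with $\chi^2$ close to $1$ in $L^1$. For $a\in C_c^\infty((0,\tau);\R^2)$ and $c\in\R$, consider the flow of
\begin{equation}\label{eq:ext}
\dot z=\dot a_1L_1(z)+\dot a_2L_2(z)+c\,\chi^2R(z),\qquad z(0)=(0,x).
\end{equation}
For $(a,c)=(0,1)$ it is close to $e^{tR}$. For $c=0$ it is the potential flow of the vibration $a_1h_1+a_2h_2$. Let $J$ be a large integer and
$$b^n(t):=\Big(\frac{2}{Jn}\Big)^{1/2}\chi(t)\,(\cos nt,\sin nt).$$
We claim that the flow for $(a+b^n,c-1/J)$ tends to the flow for $(a,c)$ as $n\to\infty$, in every $C^k$ and uniformly in $t$. This is the averaging principle of \cite{KJ}. To check it, set $z=e^{b^n_1L_1}e^{b^n_2L_2}y$. We have $(e^{sL_1})_*L_2=L_2-sR+O(s^2)$, $b^n=O(n^{-1/2})$ and $\dot b^n=O(n^{1/2})$. Hence
$$\dot y=\dot a_1L_1+\dot a_2L_2+\big((c-1/J)\chi^2+b^n_1\dot b^n_2\big)R+O(n^{-1/2})$$
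in every $C^k$. The function $b_1^n\dot b_2^n$ is bounded and converges weakly to $\chi^2/J$, which proves the claim.

Starting from $(0,1)$ we apply the claim $J$ times, with frequencies chosen successively large and such that $n_{j+1}\ge4n_j$. We end with $c=0$ and $a=\sum_{j\le J}b^{n_j}$, and with a flow as close as we wish to the initial one. Moreover $|a|\le CJ^{-1/2}$ and
$$|a(t)-a(t')|\le CJ^{-1/2}\sum_j\min\big(n_j^{-1/2},\,n_j^{1/2}|t-t'|\big)\le C'J^{-1/2}|t-t'|^{1/2},$$
where the constants depend only on $\chi$. (Such lacunary sums are familiar in the theory of rough paths; see \cite{FH}.) Taking $J$ large makes the vibration as small as required.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Specificity of the rigid wall}\label{sec:wall}

Vorticity may be present on the rigid part of the wall. To keep the solution smooth we shall control the derivatives of the flow map there as well, and Theorem \ref{th:dense} does not suffice for this. We first show that each component of $\partial\Omega$ has an open piece near which $\g$ contains all fields. We then carry the other wall particles to this piece and back.

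\subsection{Taylor coefficients along the wall}

In the coordinates $(x,\rho)$, let $X^\top$ be the component of $X\in\X$ along $\partial\Omega$. In this subsection $\dv$, $\nabla$ and $\Delta$, applied to objects on $\partial\Omega$, are the intrinsic operators. The component of $X$ along $\partial_\rho$ is $-\int_0^\rho\dv X^\top$. Thus the Taylor series of $X$ is
$$X\sim\sum_{j\ge0}\Big(\rho^jX_j-\frac{\rho^{j+1}}{j+1}(\dv X_j)\,\partial_\rho\Big),$$
where the $X_j$ are vector fields on $\partial\Omega$. A direct computation gives $[X,X']_m=\sum_{i+j=m}\{X_i,X'_j\}_{ij}$, with
\begin{equation}\label{eq:graded}
\{Y,Y'\}_{ij}:=[Y,Y']-\frac{j}{i+1}(\dv Y)\,Y'+\frac{i}{j+1}(\dv Y')\,Y.
\end{equation}
These formulas also apply to $\nabla\psi_f$, whose divergence vanishes to infinite order. Since $\psi_f=f+O(r^2)$, its component along $\partial\Omega$ is $(I+rS)^{-2}\nabla f+O(r^2)$. Its first two coefficients are therefore $\nabla f$ and $-2S\nabla f$. Hence $Z=Z^{f_1,f_2}$ satisfies
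\begin{equation}\label{eq:Z01}
Z_0=[\nabla f_1,\nabla f_2],\qquad Z_1=-2\{\nabla f_1,S\nabla f_2\}_{01}+2\{\nabla f_2,S\nabla f_1\}_{01}.
\end{equation}

The next lemma is an elementary case of the algebraic solvability of underdetermined systems (see M.~Gromov \cite[\S2.3.8]{Gr}).

\begin{lemma}\label{lem:symbol}
On an open set $U\subset\R^2$ let $\mathcal B(f_1,f_2)=\sum_{|\alpha|+|\alpha'|\le d}b_{\alpha\alpha'}\,\partial^\alpha f_1\,\partial^{\alpha'}f_2$, with smooth vector valued coefficients. Define its symbol by
$$\sum_{|\alpha|+|\alpha'|=d}b_{\alpha\alpha'}\,\nu^\alpha(-\nu)^{\alpha'}=:\sum_{|\mu|=d}c_\mu\nu^\mu .$$
Then the linear span of the $\mathcal B(f_1,f_2)$, for $f_1,f_2\in C^\infty_c(U)$, contains $\varphi c_\mu$ for all $\varphi\in C^\infty_c(U)$ and $|\mu|=d$.
\end{lemma}

\begin{proof}
Let $\chi\in C^\infty_c(U)$ be equal to $1$ near $\supp\varphi$. The function $\chi(x)(x-y)^\mu\varphi(y)$ is a finite sum of products $f_1(x)f_2(y)$. Apply $\sum b_{\alpha\alpha'}\partial_x^\alpha\partial_y^{\alpha'}$ to it and set $y=x$. Only the terms with $\alpha+\alpha'=\mu$ survive, and their sum is $\mu!\,\varphi c_\mu$.
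\end{proof}

\begin{proposition}\label{prop:wall}
{\rm(i)} Every smooth vector field tangent to $\partial\Omega$ is the restriction to $\partial\Omega$ of an element of $\g$.

{\rm(ii)} Each component $\Sigma$ of $\partial\Omega$ has a nonempty open subset $U$ such that $\g$ contains every $X\in\X$ with $\supp X\cap\partial\Omega\subset U$.
\end{proposition}

\begin{proof}
For $U$ open in $\partial\Omega$, let $\mathcal T(U)$ be the space of smooth tangent fields compactly supported in $U$. Let $\g(U)$ be the set of $X\in\g$ such that all the $X_j$ belong to $\mathcal T(U)$. It is an ideal of $\g$, and by Lemma \ref{lem:formal} it contains $Z^{f_1,f_2}$ for $f_1,f_2\in C_c^\infty(U)$. Set
$$M_j(U):=\{X_j\;;\;X\in\g(U),\ X_i=0\text{ for }i<j\}.$$
These are linear spaces, and $\{M_i(U),M_j(\partial\Omega)\}_{ij}\subset M_{i+j}(U)$. We identify vectors and covectors by means of the metric.
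\medskip

\noindent{\bf Step 1.} In a coordinate patch $U$, the third order operators $Z_0$ and $Z_1$ of \eqref{eq:Z01} have the respective symbols
\begin{equation}\label{eq:symbols}
2(\nu\cdot\nu)\,\nu\qquad\text{and}\qquad-8(\nu\cdot\nu)\,S\nu-4(S\nu\cdot\nu)\,\nu .
\end{equation}
By Lemma \ref{lem:symbol} the first one gives $M_0(U)=\mathcal T(U)$. A partition of unity proves (i).
\medskip

\noindent{\bf Step 2.} We show that some element of $M_1(\partial\Omega)$ is not identically zero on $\Sigma$. We apply Lemma \ref{lem:symbol} to the pair $(Z_0,Z_1)$.

Suppose that $\Sigma$ has a point which is not umbilic. Near it take a smooth orthonormal frame $(e',e'')$, and let $\nu:=e'+ie''$. Then $\nu\cdot\nu=0$ and $S\nu\cdot\nu\ne0$. The first symbol in \eqref{eq:symbols} vanishes and the second does not. The real or the imaginary part, multiplied by a cut-off function, gives the required element.

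Otherwise $\Sigma$ is a sphere, and $S=\kappa I$ with a constant $\kappa\neq0$. The second symbol is then $-6\kappa$ times the first. So for every $Y\in\mathcal T(\Sigma)$, the pair $(Y,-6\kappa Y)$ occurs as the first two coefficients of an element of $\g$. On the other hand \eqref{eq:Z01} gives, for $f_1,f_2$ supported in $\Sigma$,
$$Z_1+6\kappa Z_0=2\kappa\big([\nabla f_1,\nabla f_2]+\Delta f_1\nabla f_2-\Delta f_2\nabla f_1\big).$$
Subtracting the element associated with $Y=Z_0$, we see that this field belongs to $M_1(\partial\Omega)$. It equals $2\kappa\nabla f_2$ at a critical point of $f_1$ where the Hessian is the identity, so it is not always zero.
\medskip

\noindent{\bf Step 3.} Let $H\in M_1(\partial\Omega)$ be given by Step 2. Choose a coordinate patch $U\subset\Sigma$ on which neither of its components $H^1,H^2$ vanishes. The second order operator
$$(f_1,f_2)\longmapsto\big\{f_1\partial_2,\{f_2\partial_1,H\}_{01}\big\}_{01}$$
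takes its values in $M_1(U)$, and its symbol at $\nu=dx^1$ is $-2H^1\partial_2$. Exchanging the two coordinates and using Lemma \ref{lem:symbol}, we get $M_1(U)=\mathcal T(U)$.

Suppose now that $M_j(U)=\mathcal T(U)$. For $i=1,2$, the first order operator $\{f_1\partial_i,f_2\partial_i\}_{1j}$ takes its values in $M_{j+1}(U)$. Its symbol at $\nu=dx^i$ is $-(2+\frac j2+\frac1{j+1})\partial_i$. By induction, $M_j(U)=\mathcal T(U)$ for all $j$.

Let $X$ be as in (ii). Matching its coefficients one after the other, we find for each $m$ a field $X'\in\g(U)$ such that $X-X'$ vanishes to order $m$ on $\partial\Omega$. Let $\ell$ be a continuous linear form vanishing on $\g$, and hence on $\V$. Proposition \ref{prop:supp} gives $\ell(X)=\ell(X-X')=0$ for $m$ large. As $\g$ is closed, $X\in\g$.
\end{proof}

\subsection{Approximation of an arbitrary motion}

We need to localize fields near the wall. For $X\in\X$ and a smooth function $\chi$ supported in the collar, set
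$$X^\chi:=\partial_\rho(\chi\Xi)-\dv_{\partial\Omega}(\chi\Xi)\,\partial_\rho,\qquad\text{where }\ \Xi:=\int_0^\rho X^\top d\rho'.$$
This field belongs to $\X$, is supported in $\supp\chi$ and depends linearly on $\chi$. It coincides with $X$ on any open set where $\chi=1$.

\begin{proposition}\label{prop:kin}
Let $(\gamma_t)_{0\le t\le1}$ be a motion, $K\subset\Omega$ a compact set, $k\in\mathbb N$ and $\eps>0$. There is a trackable path $\gamma'$ such that
$$\|\gamma'_1-\gamma_1\|_{C^k(\Ob)}<\eps,\qquad\sup_t\|\gamma'_t-\gamma_t\|_{C^k(K)}<\eps .$$
If $\Gamma=\partial\Omega$, then $\gamma$ itself is trackable.
\end{proposition}

\begin{proof}
A motion is a uniform limit of concatenations of flows of time independent fields. If $\Gamma=\partial\Omega$ then $\g=\X$, which gives the last assertion. In general, choose a thin collar $\mathcal C$ of $\partial\Omega$ in $\Ob$ whose closure does not meet $\bigcup_t\gamma_t(K)$.
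\medskip

\noindent{\bf Step 1.} We show that every $X\in\X$ is a finite sum of fields
\begin{equation}\label{eq:conj}
(e^{Z})_*Y,\qquad\text{with }Y,Z\in\g\text{ and }\supp Z\subset\mathcal C .
\end{equation}
Let $x$ belong to a component $\Sigma$ of $\partial\Omega$, and let $U$ be given by Proposition \ref{prop:wall}(ii). By part (i) there is $Z\in\g$ such that $x\in e^Z(U)$. Take $\chi$ supported in $\mathcal C$ and equal to $1$ near $\partial\Omega$. Then $Z-Z^\chi\in\g$ by Theorem \ref{th:dense}, so we may replace $Z$ with $Z^\chi$.

Finitely many such sets $e^{Z^i}(U^i)$ cover $\partial\Omega$. Choose functions $\chi_i$ supported in $\mathcal C$, with $\sum\chi_i=1$ near $\partial\Omega$ and $\supp\chi_i\cap\partial\Omega\subset e^{Z^i}(U^i)$. Then $Y^i:=(e^{-Z^i})_*X^{\chi_i}$ belongs to $\g$ by Proposition \ref{prop:wall}(ii). The remainder $X-\sum X^{\chi_i}$ vanishes near $\partial\Omega$, so it is of the form \eqref{eq:conj} with $Z=0$.
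\medskip

\noindent{\bf Step 2.} By Step 1 and \eqref{eq:product}, we can approximate $\gamma$ uniformly in $C^k(\Ob)$ by a concatenation of flows of fields \eqref{eq:conj}. We may assume that this path keeps $K$ outside $\overline{\mathcal C}$. Replace each piece $(e^Ze^{tY}e^{-Z})_{0\le t\le\tau}$ by three pieces: the flow of $-Z$ for a unit time, that of $Y$ for the time $\tau$, and that of $Z$ for a unit time. The new path is trackable and has the same end point.

The points issued from a neighborhood of $K$ stay at rest during the flows of $\pm Z$. During the flow of $Y$ they move as before, since $Y=(e^Z)_*Y$ outside $\mathcal C$. Running the flows of $\pm Z$ in very short times gives $\gamma'$.
\end{proof}

\begin{remark}\label{rem:flat}
The excursions of the wall particles cannot always be avoided. Assume that $\partial\Omega\setminus\overline\Gamma$ contains a neighborhood of $0$ in the plane $\{x_3=0\}$. Let $u_0=0$, so that $u=\nabla\psi$. On this flat piece $\partial_1\partial_3\psi=\partial_2\partial_3\psi=0$. Hence $\partial_3\eta_t(0)$ stays parallel to $e_3$ as long as $\eta_t(0)$ stays near $0$. If $X\in\X$ equals $x_3e_1$ near $0$, the motion $g_t=e^{tX}$ fixes $0$ and has $\partial_3g_t(0)=e_3+te_1$. For this motion and small $\eps$, \eqref{eq:main2} fails with $K=\Ob$ and $k=1$.\qed
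\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to the Euler equation}\label{sec:euler}

\subsection{The equation in the frame of the potential flow}

Let $\Phi:\Ob\to\R^3$ be a smooth embedding with $\det D\Phi=1$, and set $G_\Phi:=D\Phi^TD\Phi$. For a smooth field $m$, let $B_\Phi m$ be the unique $v\in\X$ such that $G_\Phi v-m$ is a gradient. It is obtained by solving a Neumann problem. Given a smooth family $\Phi_t$ of such embeddings, we look for a motion $\xi$ such that
\begin{equation}\label{eq:frame}
\partial_t\xi_t=v_t\circ\xi_t,\qquad v_t=B_{\Phi_t}(\xi_{t\sharp}u_0).
\end{equation}
No time derivative of $\Phi$ appears here. This is why fast vibrations do no harm.

\begin{lemma}\label{lem:weber}
Let $\Phi$ be the potential flow of a family $\Omega(t)$, with velocity $\nabla\psi$. Let $u_0$ be smooth and divergence free, with $u_0\cdot\n=V(0)$. If $\xi$ solves \eqref{eq:frame}, then $u:=\nabla\psi+\Phi_*v$ solves \eqref{eq:euler}. Its flow is $\eta=\Phi\circ\xi$, and $u-\eta_\sharp u_0$ is a gradient.
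\end{lemma}

\begin{proof}
The field $u$ is divergence free, satisfies the boundary condition, and generates $\Phi\circ\xi$. Since $\Phi_*v=\Phi_\sharp(G_\Phi v)$ and $\Phi_\sharp$ preserves gradients, we have Weber's formula $u=\eta_\sharp u_0+\nabla q$. The operator $\partial_t+u\cdot\nabla+Du^T$ annihilates $\eta_\sharp u_0$ and maps $\nabla q$ to $\nabla(\partial_tq+u\cdot\nabla q)$. As $Du^Tu=\nabla|u|^2/2$, this is the Euler equation. Finally $u(0)-u_0$ is a gradient belonging to $\X$, hence is zero.
\end{proof}

Every motion can be written as $\Phi\circ\xi$ with $\xi$ solving \eqref{eq:frame}, if we do not ask $\Phi$ to be a potential flow.

\begin{lemma}\label{lem:ref}
For every smooth $u_0$ and every motion $g$ on $[0,T]$, there are motions $\bar\Phi$ and $\bar\xi$ on $[0,T]$ which satisfy \eqref{eq:frame} and $\bar\Phi\circ\bar\xi=g$.
\end{lemma}

\begin{proof}
The fields $w_t:=B_{g_t}u_0\in\X$ are known in advance. Let $\bar\xi_t^{-1}$ be the flow of $-w_t$, and set $\bar\Phi:=g\circ\bar\xi^{-1}$. The velocity of $\bar\xi$ is $\bar v=\bar\xi_*w$. Moreover $G_{\bar\Phi}\bar v=\bar\xi_\sharp(G_gw)$, which differs from $\bar\xi_\sharp u_0$ by a gradient.
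\end{proof}

We now show that this global solution is stable. Fix an integer $s\ge3$, set $|m|_s:=\|m\|_{L^2}+\|\curl m\|_{H^s}$, and let $\beta(\Phi)$ be the best constant in
$$\|B_\Phi m\|_{H^{s+1}}\le\beta(\Phi)\,|m|_s .$$
The div--curl estimate in the domain $\Phi(\Omega)$ (see \cite{BB}), pulled back to $\Omega$, reads
$$\|v\|_{H^{s+1}}\le C\big(\|\curl(G_\Phi v)\|_{H^s}+\|v\|_{L^2}\big),\qquad v\in\X.$$
It persists, with constant $2C$, under small $C^{s+1}$ perturbations of $G_\Phi$. For $v=B_\Phi m$ we have $\curl(G_\Phi v)=\curl m$ and $\int G_\Phi v\cdot v=\int m\cdot v$. Hence $\beta$ is finite, and is locally bounded for the $C^{s+2}$ topology.

\begin{lemma}\label{lem:stab}
Let $(\bar\Phi,\bar\xi)$ be a smooth solution of \eqref{eq:frame} on $[0,T]$, and let $M>0$. There are $\delta_0>0$ and $C$ with the following property. Let $T'\le T$, and let $\Phi$ be a smooth family on $[0,T']$ such that
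$$\int_0^{T'}\beta(\Phi_t)\,dt\le M,\qquad\delta:=\int_0^{T'}\beta(\Phi_t)\,\|G_{\Phi_t}-G_{\bar\Phi_t}\|_{C^{s+1}}\,dt\le\delta_0 .$$
Then \eqref{eq:frame} has a smooth solution $\xi$ on $[0,T']$, and $\sup_t\|\xi_t-\bar\xi_t\|_{C^{s-1}}\le C\delta$.
\end{lemma}

\begin{proof}
Let $\bar v$ be the velocity of $\bar\xi$, and $\bar m:=\bar\xi_\sharp u_0$. Starting from $v^0:=\bar v$, we define smooth fields on $[0,T']$ by
$$\partial_tm^n+(v^n\cdot\nabla)m^n+(Dv^n)^Tm^n=0,\qquad m^n(0)=u_0,\qquad v^{n+1}:=B_\Phi m^n .$$
Then $\partial_t\curl m^n+[v^n,\curl m^n]=0$. Since $v^n$ is tangent to $\partial\Omega$, the energy estimates for these equations have no boundary terms.

Set $y_n:=|m^n-\bar m|_s$, $z_n:=\|v^n-\bar v\|_{H^{s+1}}$ and $I_n(t):=\int_0^tz_n$. The $L^2$ estimate for $m^n-\bar m$ and the $H^s$ estimate for its curl give
$$y_n'\le C(1+z_n)\,y_n+Cz_n,\qquad y_n(0)=0,$$
where $C$ depends only on $s$ and on the reference solution. So $y_n\le C_1I_n$ provided $I_n(T')\le1$. Next, $B_\Phi\bar m=B_\Phi(G_{\bar\Phi}\bar v)$ and $\bar v=B_\Phi(G_\Phi\bar v)$, whence
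$$v^{n+1}-\bar v=B_\Phi\big(m^n-\bar m+(G_{\bar\Phi}-G_\Phi)\bar v\big).$$
Thus $I_{n+1}(t)\le C_1\int_0^t\beta(\Phi)I_n+C_2\delta$. If $C_2\delta_0e^{C_1M}\le1$, an induction yields
\begin{equation}\label{eq:In}
I_n(t)\le C_2\delta\exp\Big(C_1\int_0^t\beta(\Phi)\Big)\le1\qquad\text{for all }n.
\end{equation}

In the rest of the construction the constants may depend on $\Phi$. For $j\ge s$ the usual product and commutator estimates give
$$\frac{d}{dt}|m^n|_{j+1}\le C\|v^n\|_{H^{j+1}}|m^n|_{j+1}+C\|v^n\|_{H^{j+2}}|m^n|_j .$$
Suppose that $|m^n|_j$ is bounded in $n$ and $t$, as it is for $j=s$. The div--curl estimates then give $|m^n(t)|_{j+1}\le C+C\int_0^t|m^{n-1}|_{j+1}$, so $|m^n|_{j+1}$ is bounded too. Hence $v^n$, and consequently $m^n$, is bounded in every Sobolev space.

The estimate for differences now reads
$$|m^{n+1}-m^n|_s(t)\le C\int_0^t|m^n-m^{n-1}|_s .$$
By iteration and interpolation, $v^n$ converges in $C([0,T'];C^\infty(\Ob))$. The flow of the limit $v$ solves \eqref{eq:frame}, and the equation gives smoothness in time. By \eqref{eq:In}, $v-\bar v$ is $O(\delta)$ in $L^1(0,T';C^{s-1})$, with a constant independent of $\Phi$. Gronwall's lemma gives the estimate on $\xi$.
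\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
Take $s:=k+4$, and let $\bar\Phi,\bar\xi$ be given by Lemma \ref{lem:ref}. Let $K'\subset\Omega$ be a compact neighborhood of $\bigcup_t\bar\xi_t(K)$. If $\Gamma=\partial\Omega$, take $K'=\Ob$ instead. Let $\beta_0$ be a bound for $\beta$ on a $C^{s+2}$ neighborhood of $\{\bar\Phi_t\}$, and set $M:=\beta_0T+1$.

Let $\alpha\in(0,1)$ be small. Choose $0=t_0<\dots<t_n=T$ so that $\bar\Phi$ varies by less than $\alpha$ in $C^{s+2}(\Ob)$ on each $[t_{i-1},t_i]$. On this interval we apply Proposition \ref{prop:kin} to the motion $\bar\Phi_t\circ\bar\Phi_{t_{i-1}}^{-1}$ and to a compact neighborhood of $\bar\Phi_{t_{i-1}}(K')$. If the accuracy is high enough, the concatenation $\Theta$ of the $n$ trackable paths so obtained satisfies
$$\|\Theta_{t_i}-\bar\Phi_{t_i}\|_{C^{s+2}(\Ob)}<\alpha\quad\text{for all }i,\qquad\|\Theta_t-\bar\Phi_t\|_{C^{s+2}(K')}<\alpha\quad\text{for all }t.$$
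The set of values of $\Theta$ is compact. So it has a $C^{s+2}$ neighborhood $\mathcal N$ such that, for some $\beta_1$,
$$\beta(\Phi)\big(1+\|G_\Phi-G_{\bar\Phi_t}\|_{C^{s+1}}\big)\le\beta_1\qquad\text{for all }\Phi\in\mathcal N,\ t\in[0,T].$$

Now choose closed intervals $E_i\subset(t_{i-1},t_i)$ whose union $E$ has measure less than $\min(\eps,\alpha/\beta_1)$. We run the $i$-th path during $E_i$, track it by a vibration on $E_i$, and leave the wall at rest outside $E$. If the tracking is accurate enough, the resulting vibration satisfies $\|h\|_{1/2,k}<\eps$, its potential flow $\Phi$ stays in $\mathcal N$, and
$$\|\Phi_t-\bar\Phi_t\|_{C^{s+2}(\Ob)}<3\alpha\quad\text{for }t\notin E,\qquad\|\Phi_t-\bar\Phi_t\|_{C^{s+2}(K')}<3\alpha\quad\text{for all }t.$$
Splitting the integrals of Lemma \ref{lem:stab} between $E$ and its complement, we find $\int_0^T\beta(\Phi_t)\,dt\le M$ and $\delta\le C\alpha$, with $C$ independent of $\alpha$.

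For small $\alpha$, Lemmas \ref{lem:stab} and \ref{lem:weber} provide a smooth solution of \eqref{eq:euler} on $[0,T]$, with $\eta=\Phi\circ\xi$ and $\|\xi_t-\bar\xi_t\|_{C^{k+3}}\le C\alpha$. In particular $\xi_t(K)\subset K'$. Recall that $g=\bar\Phi\circ\bar\xi$. As $\alpha\to0$, the difference $\eta_t-g_t$ thus tends to $0$ in $C^k(K)$ uniformly in $t$, and in $C^{k+3}(\Ob)$ uniformly for $t\notin E$. For $t\notin E$ the wall is at rest, so that $u(t)=P(\eta_{t\sharp}u_0)$. Since $P$ is bounded on $H^{k+2}\subset C^k$, we obtain \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:global}]
Apply Theorem \ref{th:main} successively on each $[j,j+1]$, with initial velocity $u(j)$ and $g\equiv\id$. Choose the tolerance so that the measure of the set $E$, the norm of the vibration, and
$$\sup_{t\in[j,j+1]\setminus E}\big(\|\eta_t-\eta_j\|_{C^k}+\|u(t)-u(j)\|_{C^k}\big)$$
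are all less than $2^{-j-2}\eps$. Near integer times the wall is at rest and $\partial_tu=-P(u\cdot\nabla u)$, so the pieces fit together smoothly. It remains to sum over $j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kelvin}]
One inclusion is Theorem \ref{th:main}. Conversely, for any smooth solution, $\partial_t(D\eta^Tu\circ\eta)$ is the gradient of $(|u|^2/2-p)\circ\eta$. Hence $u(T)=P(\eta_{T\sharp}u_0)$. Moreover $\eta_T$ is the end point of the motion $t\mapsto\Phi_T^{(t/T)h}\circ(\Phi^h_t)^{-1}\circ\eta_t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Replacing the generator $X_t$ of $g$ with $X_t-X_t^\chi$, we may assume that $g_t$ is the identity near $\partial\Omega$, without changing it near $K$. We extend it by the identity. We also extend $u_0$ to a divergence free field near $\Ob$: in the collar, extend $u_0^\top$ smoothly and find the other component by integrating in $\rho$.

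Let $b\in C^\infty_c(\Gamma)$ be small, nonnegative, not identically zero, and positive on $\supp(u_0\cdot\n)$. This support is a compact subset of $\Omega_b$, and $u_0$ is tangent to the rest of $\partial\Omega$. Therefore, for small $\tau\geq0$, the domain $e^{\tau u_0}(\Omega_b)$ contains $\Omega$ and coincides with it near $\partial\Omega\setminus\Gamma$.

Fix a smooth function $\vartheta:[0,1]\to[0,1]$ with $\vartheta(0)=1$ and $\vartheta=0$ near $1$. For $0\le t\le t_*$ set $\Omega(t):=e^{\tau(t)u_0}(\Omega_b)$, where $\tau(t):=\int_0^t\vartheta(t'/t_*)\,dt'$. The potential flow of this family is a reparametrized initial piece of a fixed smooth path, so it tends to the identity as $t_*\to0$. We apply Lemmas \ref{lem:weber}--\ref{lem:stab} in $\Omega_b$, with the reference solution of the constant motion and $T'=t_*$. For small $t_*$ we get a smooth solution on $[0,t_*]$, whose flow tends to the identity in every $C^k$ as $t_*\to0$.

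Near the time $t_*$ the wall is at rest. We then apply Theorem \ref{th:main} on $[t_*,T]$ in the vessel $\Omega(t_*)$. We use the motion $g_t\circ g_{t_*}^{-1}$, a compact neighborhood of $K$, and a membrane at a positive distance from $\Ob$. If $t_*$ and the tolerance are small enough, the restriction of the resulting solution to $\Ob$ has all the required properties.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Remarks on the size of the control}\label{sec:size}

The following estimate shows that Theorem \ref{th:main} becomes false if $1/2$ is replaced with a larger exponent, already for a fluid at rest.

\begin{proposition}\label{prop:sharp}
Let $1/2<\theta\le1$, $T>0$ and $u_0=0$, and let $K\subset\Omega$ be compact. There are $\eps_0>0$ and $C$ such that every vibration on $[0,T]$ with $\|h\|_{\theta,1}\le\eps_0$ satisfies
$$|\eta_t(x)-x|\le C\|h\|_{\theta,1}\qquad\text{for }x\in K,\ t\in[0,T].$$
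\end{proposition}

\begin{proof}
Here $u=\nabla\psi$, so a trajectory satisfies $\dot x=\mathcal K(h,x)\dot h$. The linear map $\mathcal K(h,x)$ sends a mean zero function $v$ to $\nabla\psi(x)$, where
$$\int_{\Omega_h}\nabla\psi\cdot\nabla\varphi=\int_{\partial\Omega}v(y)\,\varphi(y,h(y))\,d\sigma(y)\qquad\text{for all }\varphi .$$
Let $3d:=\dist(K,\partial\Omega)$. We pull this problem back to $\Omega$ by a map $(y,\rho)\mapsto(y,\rho+\chi(\rho)h(y))$ which is the identity within distance $2d$ of $K$. The right-hand side becomes independent of $h$, and the coefficients are Lipschitz functions of small $h\in C^1$ with values in $L^\infty$. By the Lax--Milgram lemma and interior estimates, $\mathcal K$ is bounded and Lipschitz in $(h,x)$ as long as $x$ stays in a ball of radius $d$ centered on $K$.

Write $[\cdot]_\theta$ for H\"older seminorms in time, up to the exit time from this ball. Since $2\theta>1$, Young's inequality (see \cite[Chapter 4]{FH}) gives
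$$\big|x(t')-x(t)-\mathcal K(h(t),x(t))\,(h(t')-h(t))\big|\le C\big([h]_\theta+[x]_\theta\big)[h]_\theta\,|t'-t|^{2\theta}.$$
Hence $[x]_\theta\le C[h]_\theta(1+[h]_\theta+[x]_\theta)$. For small $\eps_0$ this yields $[x]_\theta\le C'[h]_\theta$. In particular the trajectory never leaves the ball.
\end{proof}

Thus the wall can be made to move very little, but in general it has to move fast. Our vibrations depend on $u_0$ and are obtained through the Hahn--Banach theorem. We have no estimate of their frequency, nor of the kinetic energy of the fluid during the times in $E$. In particular the results above do not remove the numerical instability analyzed in \cite{HK}. We also do not know whether the solution can be kept smooth forever with a wall speed that stays bounded as $t\to\infty$.

\end{document}
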